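\documentclass[11pt,a4paper]{article}

\usepackage{amssymb}
\usepackage{amsmath, amsthm}
\usepackage{geometry}

\def\RR{{\bf R}}
\def\ZZ{{\bf Z}}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\newcommand{\rank}{\mathop{\rm rank}}

\title{A linear lower bound for \\ approximate submodular extensions and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hirai's algorithm for node-capacitated multiflows writes the bisubmodular constraint at a node
as a projection of a base polyhedron, by means of a submodular extension.
In this paper, we determine, up to a constant factor,
how well this reduction can approximate a general bisubmodular constraint.
We construct a $0/1$ bisubmodular polyhedron $P \ni 0$ in each even dimension $n \geq 4$
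such that $P \subseteq Q \subseteq \alpha P$ implies $\alpha \geq n/4$
for every $Q$ given by a submodular extension.
The bound holds for base polyhedra of any dimension,
provided that the projection sends each coordinate to at most one coordinate.
Conversely, the factor $2n$ is attainable
for every bisubmodular polytope in $\RR^n$ containing the origin.
The earlier counterexamples give only constant lower bounds.
We also show that the best factor with which an ordinary network can imitate
a capacitated node of degree $k$ is exactly $2 - 1/\lceil k/2 \rceil$.
Applications include a trade-off between arity and accuracy of bisubmodular gadgets,
and an $\Omega(\sqrt{n})$ lower bound for even delta-matroids.
\end{abstract}

\section{Introduction}

Let $A = \{a_1,\ldots,a_k\}$ be a set of {\em ports}, and write $z(S) := \sum_{v \in S} z(v)$.
The {\em node-flowing polytope} $N_k$ of degree $k$ consists of the nonnegative vectors $z \in \RR^A$ with
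\begin{equation}\label{eqn:node}
z(A) \leq 2, \qquad z(a_i) \leq z(A \setminus \{a_i\}) \quad (i=1,\ldots,k).
\end{equation}
It describes a node of unit capacity at which flow must leave
through a port other than the one it came from.
It is a {\em bisubmodular polyhedron}, that is, the polyhedron ${\cal D}(h)$ of a bisubmodular function $h$;
see Section~\ref{sec:pre} for formal definitions.

Hirai~\cite{Hirai} gave the first combinatorial strongly polynomial time algorithm
for the maximum node-capacitated multiflow problem.
Each iteration solves a flow problem with constraints of the form $N_3$,
which is turned into a submodular flow problem as follows.
The ground set $V$ of $h$ is doubled to $V^{\pm} = \{i^+,i^- \mid i \in V\}$,
and $h$ is extended to a suitable submodular function $\rho$ on $V^{\pm}$,
called a {\em normal submodular extension}.
Then ${\cal D}(h)$ is the image of the base polyhedron ${\cal B}(\rho)$ under the map
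\begin{equation}\label{eqn:phi}
\phi: x \mapsto \bigl( (x(i^+) - x(i^-))/2 \bigr)_{i \in V}.
\end{equation}
Hirai and Ikeda~\cite{HI} lifted $N_k$ in this way for every $k$, and used the lift for minimum-cost multiflows.
Borrowing their word, we call $h$ and ${\cal D}(h)$ {\em reducible} if such an extension exists.

In this paper, we ask how far this reduction can be taken.
It is known not to be exact in general, as was already noted in~\cite{Hirai}.
Kolmogorov~\cite{Kolmogorov} and Iwamasa~\cite{Iwamasa} found non-reducible functions on three elements.
A delta-matroid of Duchamp on four elements plays the same role
for the related notions of sheltering and enveloping matroids~\cite{Bouchet,EFLS}.
For algorithms, however, an approximation is often enough.
For a polytope $P$ containing the origin, we say that $Q$ {\em $\alpha$-approximates} $P$ if
\[
P \subseteq Q \subseteq \alpha P.
\]
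Here the origin is the zero flow (or the current flow, for a residual problem), and $\alpha$ is the congestion.
Devanur, Dughmi, Schwartz, Sharma, and Singh~\cite{DDSSS} showed that directed networks approximate
a base polyhedron in $\RR^n$ containing the origin within the factor $n^2/4$.
Axiotis, Karczmarz, Mukherjee, Sankowski, and Vladu~\cite{AKMSV} iterated this approximation
to minimize sums of submodular functions by maximum flows,
with an iteration bound proportional to the factor.
The examples above have fixed size, and taking products does not increase the factor they need.
Thus they leave open whether all bisubmodular polyhedra are reducible up to a universal constant.

Our main result is that they are not, and that the loss is linear in the dimension.
It suffices to add one slack variable to each conservation inequality in (\ref{eqn:node}).
Let $B = \{b_1,\ldots,b_k\}$, and let $P_k$ be the set of vectors $z \in [0,1]^{A \cup B}$ with
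\begin{equation}\label{eqn:P}
z(A) \leq 2, \qquad z(a_i) \leq z(A \setminus \{a_i\}) + z(b_i) \quad (i=1,\ldots,k).
\end{equation}
We allow more general maps than $\phi$.
An affine map is {\em axial} if the matrix of its linear part has at most one nonzero entry in each column.
An {\em axial image} is the image of a base polyhedron, on a ground set of any size, under an axial map.
Thus every element may have any number of copies with arbitrary real weights, and auxiliary elements are free.
Some restriction on the map is needed, since every polytope is a linear image of a simplex.

\begin{Thm}\label{thm:main}
For $k \geq 2$, the polytope $P_k \subseteq \RR^{2k}$ is a bisubmodular polyhedron with $0/1$ vertices.
If an axial image $\alpha$-approximates $P_k$, then $\alpha \geq k/2$.
The factor $k/2$ is attained by a reducible polyhedron.
\end{Thm}
To our knowledge, no unbounded lower bound was known before.
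The order of growth is best possible.
\begin{Thm}\label{thm:upper}
Let $h$ be a nonnegative bisubmodular function on $n$ elements with $h(\emptyset) = 0$.
There is a reducible function $g$ with $h \leq g \leq 2n h$, so that ${\cal D}(g)$ $2n$-approximates ${\cal D}(h)$.
It has a normal submodular extension that is integer-valued if $h$ is,
and can be evaluated in polynomial time from an oracle for $h$.
\end{Thm}
Hence the worst-case factor in dimension $n$ is $\Theta(n)$.

One may also try to improve the reduction at its other end.
In~\cite{Hirai}, a node of degree $2$ and a saturated node of degree $3$ are replaced by ordinary networks,
and only $N_3$ itself calls for submodular flow.
We show that no ordinary network can take its place.
A {\em network gadget} on $V$ is a directed network whose node set contains $V^{\pm}$,
with (possibly infinite) lower and upper edge-capacities.
For a flow $\varphi$, let $\partial \varphi$ denote outflow minus inflow.
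The gadget {\em realizes} the set of vectors $\phi(\partial \varphi|_{V^{\pm}})$,
where $\varphi$ obeys the capacities and $\partial \varphi$ vanishes outside $V^{\pm}$.
\begin{Thm}\label{thm:network}
For $k \geq 2$, the least $\alpha$ such that a set realized by a network gadget
$\alpha$-approximates $N_k$ is $2 - 1/\lceil k/2 \rceil$. In particular, it is $3/2$ for $N_3$.
\end{Thm}
These theorems concern the replacement of one constraint by another; they are not lower bounds on running time.
All factors refer to dilation about the origin.

\paragraph{Application 1: Gadgets of small arity.}
The algorithm of~\cite{Hirai} avoids $N_k$ for large $k$ by passing from a star to a trivalent tree.
This suggests building a general bisubmodular constraint out of small ones.
We call a function {\em $d$-composite} if it is obtained, by minimizing over auxiliary elements,
from a sum of bisubmodular functions each of which either is reducible or depends on at most $d$ elements.
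Exact expressibility questions of this kind are studied in~\cite{Iwamasa,ZCJ}.
Theorems~\ref{thm:main} and~\ref{thm:upper} together yield a quantitative answer.
Let $h_k$ be the bisubmodular function of $P_k$.
\begin{Thm}\label{thm:arity}
Let $k,d \geq 2$. If a $d$-composite function $g$ satisfies $h_k \leq g \leq \alpha h_k$, then $\alpha \geq k/(4d)$.
Such a function exists for $\alpha = 1 + \lceil k/\lfloor d/2 \rfloor \rceil$.
\end{Thm}
Thus the loss stays linear even if all bisubmodular constraints of bounded arity are available for free.

\paragraph{Application 2: Even delta-matroids.}
The vertices of $N_k$ form an even delta-matroid, and those of $P_k$ do not.
One might hope that evenness is what makes the reduction work.
The next theorem shows that it is not sufficient.
\begin{Thm}\label{thm:even}
For $k \geq 2$, there is an even delta-matroid on $2k^2$ elements, with $\emptyset$ feasible,
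such that an axial image can $\alpha$-approximate its polytope only if $\alpha > k/5$.
\end{Thm}
An enveloping matroid in the sense of Eur, Fink, Larson, and Spink~\cite{EFLS} would give $\alpha = 1$.
So even delta-matroids on $n$ elements can miss having one by a factor $\Omega(\sqrt{n})$.
We do not know whether this order is tight.

\paragraph{Outline.}
Section~\ref{sec:pre} collects the facts we use.
We see there that the extension of $N_3$ in~\cite{Hirai} is the rank function of the submatrices of a matrix.
This is a good model for a general extension, and it explains the lower bound of Section~\ref{sec:lower}.
In the model, the conservation inequalities of $P_k$ force the submatrix with rows $A$ and columns $B$
to be diagonal and nonsingular, while the capacity inequality bounds its rank by $2\alpha$.
The proof that a nonsingular diagonal matrix has full rank needs only submodularity.
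But it passes through subsets of $V^{\pm}$ containing both $a_i^+$ and $a_i^-$,
on which a bisubmodular function is not defined. This is why $P_k$ can exist.
Section~\ref{sec:lower} also treats ordinary networks.
In Section~\ref{sec:upper}, we prove Theorem~\ref{thm:upper} and derive the two applications.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notation.}
Ground sets are finite.
Submodular and bisubmodular functions are real-valued and vanish on $\emptyset$.
For $S \subseteq V$, let $\chi_S \in \RR^V$ be its characteristic vector, and let $\chi_i := \chi_{\{i\}}$.
For vectors, $\vee$, $\wedge$, and $|\cdot|$ denote the componentwise maximum, minimum, and absolute value.
The {\em support function} of a polytope $Q$ is $y \mapsto \max_{z \in Q} \langle y,z \rangle$.

\paragraph{Signed sets.}
We follow the notation of~\cite{Hirai}.
For $S \subseteq V$, let $S^+$ and $S^-$ be its two copies in $V^{\pm}$.
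The map $u \mapsto \bar u$ exchanges $i^+$ and $i^-$.
For $X \subseteq V^{\pm}$, let
\[
X^* := \{ u \in V^{\pm} \mid \bar u \notin X\}, \qquad
\underline{X} := X \cap X^*, \qquad \overline{X} := X \cup X^*.
\]
The map $X \mapsto X^*$ is an involution that exchanges unions and intersections.
We call $X$ a {\em transversal} if it contains no pair $\{u,\bar u\}$,
and denote the set of transversals by $3^V$.
For $X,Y \in 3^V$, let $X \sqcup Y := \underline{X \cup Y}$.
Put $\chi_{i^+} := \chi_i$, $\chi_{i^-} := -\chi_i$, and $\chi_X := \sum_{u \in X} \chi_u \in \RR^V$.
Then $\chi_X + \chi_Y = \chi_{X \cap Y} + \chi_{X \sqcup Y}$.

\subsection{Base polyhedra and bisubmodular polyhedra}
For a submodular function $\rho: 2^U \to \RR$, let
\[
{\cal B}(\rho) := \{ x \in \RR^U \mid x(U) = \rho(U),\ x(S) \leq \rho(S) \ (S \subseteq U)\}.
\]
By the greedy algorithm~\cite{FujiBook}, its support function is the Lov\'asz extension
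\[
\hat \rho(w) = - C \rho(U) + \int_{-C}^{C} \rho(\{ e \in U \mid w(e) \geq \theta\})\, d\theta \qquad (C \geq \|w\|_{\infty}).
\]
Applying submodularity to the level sets, we obtain
\begin{equation}\label{eqn:lattice}
\hat\rho(w) + \hat\rho(w') \geq \hat\rho(w \vee w') + \hat\rho(w \wedge w') \qquad (w,w' \in \RR^U).
\end{equation}

A function $h: 3^V \to \RR$ is {\em bisubmodular} if
$h(X) + h(Y) \geq h(X \cap Y) + h(X \sqcup Y)$ for all $X,Y \in 3^V$. Its polyhedron is
\[
{\cal D}(h) := \{ z \in \RR^V \mid \langle \chi_X, z \rangle \leq h(X) \ (X \in 3^V)\}.
\]
A {\em delta-matroid} is a nonempty family ${\cal F} \subseteq 2^V$ of {\em feasible} sets
such that for $F,F' \in {\cal F}$ and $u \in F \triangle F'$
there is $v \in F \triangle F'$, possibly $v = u$, with $F \triangle \{u,v\} \in {\cal F}$.
It is {\em even} if the sizes of all feasible sets have the same parity.
Its {\em polytope} is the convex hull of $\{\chi_F \mid F \in {\cal F}\}$.
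For $p,q \in \ZZ^V$, a {\em step from $p$ toward $q$} is a point $p \pm \chi_i$
that is closer to $q$ than $p$ is, in the $l_1$-distance.
We use the following standard facts.
\begin{Thm}[{see \cite{BC} and \cite[Section 3.5]{FujiBook}}]\label{thm:known}
Let $h$ and $h'$ be bisubmodular functions on $V$.
\begin{itemize}
\item[{\rm (1)}] It holds that $h(X) = \max_{z \in {\cal D}(h)} \langle \chi_X, z \rangle$ for $X \in 3^V$,
and ${\cal D}(h+h') = {\cal D}(h) + {\cal D}(h')$.
\item[{\rm (2)}] For a delta-matroid ${\cal F}$, the function
$X \mapsto \max_{F \in {\cal F}} \langle \chi_X, \chi_F \rangle$ is bisubmodular,
and its polyhedron is the polytope of ${\cal F}$.
\item[{\rm (3)}] Let $h$ be integer-valued, let $p,q \in {\cal D}(h) \cap \ZZ^V$, and let $p'$ be a step from $p$ toward $q$.
Then ${\cal D}(h)$ contains $p'$ or some step from $p'$ toward $q$.
\end{itemize}
\end{Thm}
Note that $0 \in {\cal D}(h)$ means $h \geq 0$.
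In this case, by (1), the polyhedron of a bisubmodular function $g$ $\alpha$-approximates ${\cal D}(h)$
if and only if $h \leq g \leq \alpha h$.

\subsection{Symmetric extension}
A {\em normal submodular extension} of $h: 3^V \to \RR$ is a submodular function $\rho$ on $V^{\pm}$
that agrees with $h$ on transversals and satisfies
$\rho(\overline{X}) = \rho(\underline{X}) \leq \rho(X)$ for all $X \subseteq V^{\pm}$.
If it exists, then $h$ is bisubmodular and ${\cal D}(h) = \phi({\cal B}(\rho))$~\cite[Lemma 2.3]{Hirai}.
Hence every reducible polyhedron is an axial image.

It is convenient to work with Kolmogorov's form of the condition~\cite{Kolmogorov}.
We call $\rho$ {\em symmetric} if $\rho(X^*) = \rho(X)$ for all $X \subseteq V^{\pm}$.
\begin{Lem}\label{lem:sym}
A symmetric submodular function is a normal submodular extension of its restriction to $3^V$.
Every reducible function is such a restriction.
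\end{Lem}
\begin{proof}
Let $\rho$ be symmetric. Since $\overline{X} = (\underline{X})^*$, we have $\rho(\overline{X}) = \rho(\underline{X})$, and
$2\rho(X) = \rho(X) + \rho(X^*) \geq \rho(\underline{X}) + \rho(\overline{X}) = 2 \rho(\underline{X})$.
Conversely, let $\rho$ be a normal submodular extension.
Then $X \mapsto (\rho(X) + \rho(X^*))/2$ is symmetric and submodular.
It agrees with $\rho$ on a transversal $X$, because there $X = \underline{X}$ and $X^* = \overline{X}$.
\end{proof}

Matrices are a well-known source of such functions; see \cite{Schrijver} and \cite[Section 6]{EFLS}.
For $X \subseteq V^{\pm}$, let $I_X := \{ i \mid i^+ \in X\}$ and $J_X := \{ i \mid i^- \notin X\}$.
Let $M[I,J]$ denote the submatrix of $M$ with rows $I$ and columns $J$.
\begin{Lem}\label{lem:rank}
Let $M$ be a $V \times V$ matrix over a field with $\rank M[I,J] = \rank M[J,I]$ for all $I,J \subseteq V$.
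Then $\rho_M(X) := \rank M[I_X,J_X]$ is symmetric and submodular.
\end{Lem}
\begin{proof}
Passing from $X$ to $X^*$ exchanges $I_X$ and $J_X$, which gives the symmetry.
Index the columns of the identity matrix by $V^+$, and those of $M$ by $V^-$.
The columns indexed by $V^{\pm} \setminus X$ have rank $|V \setminus I_X| + \rho_M(X)$.
This rank is submodular in $X$, and $|V \setminus I_X|$ is modular.
\end{proof}

\begin{Lem}[\cite{Hirai,HI}]\label{lem:node}
The polytope $N_k$ is the convex hull of $0$ and the vectors $\chi_{a_i} + \chi_{a_j}$ $(i \neq j)$, and it is reducible.
\end{Lem}
We include a short proof.
\begin{proof}
These vectors satisfy (\ref{eqn:node}).
For nonzero $z \in N_k$, the vector $2z/z(A)$ lies in the hypersimplex $\{ y \in [0,1]^A \mid y(A) = 2\}$,
whose vertices are the $\chi_{a_i} + \chi_{a_j}$. This proves the first claim.
So $N_k$ is the polytope of the delta-matroid of all sets of size $0$ or $2$.
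Its function takes the value $2$ if $|I_X| \geq 2$, the value $1$ if $|I_X| = 1 < |J_X|$, and the value $0$ otherwise.
The skew-symmetric matrix $M = (i-j)_{i,j}$ has rank at most $2$ and no zero off the diagonal.
Since $I_X \subseteq J_X$ for a transversal $X$, the function $\rho_M$ takes the same values.
\end{proof}
For $k=3$, this $\rho_M$ is the extension used in~\cite{Hirai}, which Iwamasa found by computer.

\section{Lower bounds}\label{sec:lower}

In this section, we prove Theorems~\ref{thm:main} and~\ref{thm:network}.
In Sections~\ref{subsec:slack} and~\ref{subsec:ineq}, the ground set is $V := A \cup B$.

\subsection{A node with slack variables}\label{subsec:slack}
For $k \geq 1$, let ${\cal F}_k$ be the family of sets $F \subseteq V$ satisfying one of the following:
\begin{itemize}
\item[(f1)] $|F \cap A| \in \{0,2\}$.
\item[(f2)] $F \cap A = \{a_i\}$ and $b_i \in F$ for some $i$.
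\end{itemize}
The next proof uses the fact that, when the even sets are feasible,
the odd ones can be chosen freely. The same fact is used in~\cite{FMN} to count delta-matroids.
\begin{Lem}\label{lem:delta}
${\cal F}_k$ is a delta-matroid, and its polytope is $P_k$.
\end{Lem}
\begin{proof}
Let $F,F' \in {\cal F}_k$ and $u \in F \triangle F'$, and suppose that $G := F \triangle \{u\}$ is not feasible.
We need $v \in G \triangle F'$ with $G \triangle \{v\}$ feasible. There are two cases.

Case 1: $|G \cap A| = 3$. Since $|F' \cap A| \leq 2$, there is $v \in (G \cap A) \setminus F'$, and $G \setminus \{v\}$ satisfies (f1).

Case 2: $G \cap A = \{a_i\}$ and $b_i \notin G$.
Since $F'$ is feasible, it differs from $G$ at some $v \in A \cup \{b_i\}$.
Then $G \triangle \{v\}$ satisfies (f1) if $v \in A$, and (f2) if $v = b_i$.

Let $P$ be the polytope of ${\cal F}_k$. Each $\chi_F$ satisfies (\ref{eqn:P}), and so $P \subseteq P_k$.
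Since ${\cal F}_k$ is closed under adding elements of $B$,
a point of $P$ stays in $P$ when its $B$-coordinates are raised within $[0,1]$.
Take $z \in P_k$. If $z|_A \in N_k$, then $z \in P$ by Lemma~\ref{lem:node}.
Otherwise $s := z(a_i) - z(A \setminus \{a_i\}) > 0$ for some $i$. The point
\[
s(\chi_{a_i} + \chi_{b_i}) + \sum_{j \neq i} z(a_j) (\chi_{a_i} + \chi_{a_j})
\]
lies in $P$, since the coefficients sum to $z(a_i) \leq 1$ and $0 \in P$.
As $s \leq z(b_i)$, we obtain $z$ from it by raising $B$-coordinates.
\end{proof}

By Theorem~\ref{thm:known} (2), we have $P_k = {\cal D}(h_k)$
for the bisubmodular function $h_k(X) := \max_{F \in {\cal F}_k} \langle \chi_X,\chi_F \rangle$.
From now on, let $k \geq 2$. Define transversals
\[
L_i := \{a_i^+\} \cup (A \setminus \{a_i\})^-, \qquad Z_i := L_i \cup \{b_i^-\} \qquad (i=1,\ldots,k).
\]
From (f1) and (f2) we read off
\begin{equation}\label{eqn:values}
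h_k(A^+) = 2, \qquad h_k(A^-) = 0, \qquad h_k(L_i) = 1, \qquad h_k(Z_i) = 0.
\end{equation}

\begin{Lem}\label{lem:attain}
There is a reducible function $g$ with $h_k \leq g \leq (k/2) h_k$.
\end{Lem}
\begin{proof}
Consider the graph on $V$ with edges $a_ia_j$ $(i \neq j)$, edges $a_ib_i$, and a loop at each $b_i$.
Let $M$ be the matrix having independent indeterminates at the ordered pairs of adjacent nodes, and zeros elsewhere.
Then $\rank M[I,J]$ is the maximum number of nonzero entries of $M[I,J]$ in distinct rows and distinct columns.
So Lemma~\ref{lem:rank} applies, and the restriction $g$ of $\rho_M$ to $3^V$ is reducible.
Fix $X \in 3^V$, and write $I := I_X$, $J := J_X$, and $S := I \cap B$.
Note that $I \subseteq J$ and $\langle \chi_X,\chi_F \rangle = |F \cap I| - |F \setminus J|$.

Every $F \in {\cal F}_k$ is a disjoint union of edges and loops.
Hence it has an involution $\iota$ such that all entries $(v,\iota(v))$ are nonzero.
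At least $|F \cap I| - |F \setminus J|$ of these entries lie in $M[I,J]$. Thus $h_k(X) \leq g(X)$.

For the other inequality, suppose first that $|I \cap A| \geq 2$.
Adding two elements of $I \cap A$ to $S$, we see that $h_k(X) \geq |S| + 2$.
Then $g(X) \leq |I| \leq |S| + k \leq (k/2) h_k(X)$.
Suppose next that $I \cap A = \{a_i\}$ and $J$ contains a neighbor $v$ of $a_i$.
The feasible set $S \cup \{a_i,v\}$ gives $h_k(X) \geq |I| \geq g(X)$.
In the remaining case, all nonzero rows of $M[I,J]$ belong to $S$,
and the feasible set $S$ gives $h_k(X) \geq |S| \geq g(X)$.
\end{proof}

\subsection{An inequality for axial images}\label{subsec:ineq}
We first explain the argument for a reducible function $g$ with a normal submodular extension $\rho$.
Let $W_i := A^+ \cup A^- \cup \{b_1^-,\ldots,b_i^-\}$ for $0 \leq i \leq k$.
Then $W_{i-1} \cap Z_i = L_i$ and $W_{i-1} \cup Z_i = W_i$.
Add the submodular inequalities for the pairs $(A^+,A^-)$ and $(W_{i-1},Z_i)$ $(i = 1,\ldots,k)$,
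and use $\rho(W_k) \geq \rho(\underline{W_k}) = g(B^-)$. The result is
\[
g(A^+) + g(A^-) + \sum_{i=1}^k g(Z_i) \geq g(B^-) + \sum_{i=1}^k g(L_i).
\]
If $h_k \leq g \leq \alpha h_k$, then (\ref{eqn:values}) gives $2\alpha \geq k$.
To handle copies with arbitrary weights, we run this chain both upward and downward.

\begin{Prop}\label{prop:ineq}
Let $Q \subseteq \RR^V$ be an axial image containing $0$, and let $\sigma$ be its support function. Then
\begin{equation}\label{eqn:ineq}
\sigma(\chi_A) + \sigma(-\chi_A) + 2 \sum_{i=1}^k \sigma(\chi_{Z_i}) \geq \sum_{i=1}^k \sigma(\chi_{L_i} + \chi_{Z_i}).
\end{equation}
\end{Prop}
\begin{proof}
Write $Q = \pi({\cal B}(\rho))$ for an axial map $\pi: \RR^U \to \RR^V$.
Choose $x_0 \in {\cal B}(\rho)$ with $\pi(x_0) = 0$.
Since ${\cal B}(\rho) - x_0$ is a base polyhedron,
we may assume that $\pi$ is linear and $0 \in {\cal B}(\rho)$.
Then $\hat\rho \geq 0$ and $\sigma(y) = \hat\rho(\pi^{\top} y)$. Define vectors in $\RR^U$ by
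\[
p := \pi^{\top} \chi_A, \qquad l_i := \pi^{\top} \chi_{L_i}, \qquad q_i := - \pi^{\top} \chi_{b_i},
\]
so that $\pi^{\top}\chi_{Z_i} = l_i + q_i$.
Since $\pi$ is axial, each coordinate of $\pi^{\top} y$ is a fixed multiple of a single coordinate of $y$.
Hence $|l_i| = |p|$, and the supports of $p,q_1,\ldots,q_k$ are pairwise disjoint.
For $0 \leq i \leq k$, let
\[
w_i := |p| + \sum_{j \leq i} (q_j \vee 0), \qquad w'_i := -|p| + \sum_{j \leq i} (q_j \wedge 0).
\]
By checking each of the supports separately, we obtain
\begin{align*}
w_{i-1} \vee (l_i + q_i) &= w_i, & w_{i-1} \wedge (l_i + q_i) &= l_i + (q_i \wedge 0), \\
w'_{i-1} \wedge (l_i + q_i) &= w'_i, & w'_{i-1} \vee (l_i + q_i) &= l_i + (q_i \vee 0).
\end{align*}
Apply (\ref{eqn:lattice}) to both lines.
The two vectors on the far right sum to $2l_i + q_i$, and a support function is subadditive. Therefore
\[
\hat\rho(w_{i-1}) + \hat\rho(w'_{i-1}) + 2 \hat\rho(l_i + q_i) \geq \hat\rho(w_i) + \hat\rho(w'_i) + \hat\rho(2l_i + q_i).
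\]
Sum this over $i = 1,\ldots,k$.
We have $\hat\rho(w_k) + \hat\rho(w'_k) \geq 0$.
Since $w_0 = p \vee (-p)$ and $w'_0 = p \wedge (-p)$, we also have
$\hat\rho(w_0) + \hat\rho(w'_0) \leq \hat\rho(p) + \hat\rho(-p)$.
This gives (\ref{eqn:ineq}).
\end{proof}

\paragraph{Proof of the main result (Theorem~\ref{thm:main}).}
The first and last assertions follow from Lemmas~\ref{lem:delta} and~\ref{lem:attain}.
Let $Q$ be an axial image with $P_k \subseteq Q \subseteq \alpha P_k$.
By (\ref{eqn:values}), the left-hand side of (\ref{eqn:ineq}) is at most $2\alpha$.
The point $\chi_{a_i} + \chi_{b_i}$ belongs to $Q$, and
\begin{equation}\label{eqn:one}
\langle \chi_{L_i} + \chi_{Z_i},\ \chi_{a_i} + \chi_{b_i} \rangle = 1.
\end{equation}
So the right-hand side is at least $k$, and $\alpha \geq k/2$. \qed

\subsection{Ordinary networks}
Here we identify $A$ with $V = \{1,\ldots,k\}$.
A partition of $V$ into two parts splits at most $\lfloor k^2/4 \rfloor$ pairs. Let
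\[
\beta := \binom{k}{2} \Big/ \left\lfloor \frac{k^2}{4} \right\rfloor = 2 - \frac{1}{\lceil k/2 \rceil}.
\]
A unit of flow along a path from $u \in V^{\pm}$ to $v \in V^{\pm}$
contributes $(\chi_u - \chi_v)/2$ to the realized vector.
For a path from $i^+$ to $j^-$, this is $(\chi_i + \chi_j)/2$.

\paragraph{Proof of Theorem~\ref{thm:network}.}
Suppose that a gadget realizes $Q$ with $N_k \subseteq Q \subseteq \alpha N_k$.
Take a flow realizing $0$, and replace the gadget by the residual network of this flow.
This does not change $Q$.
Now every lower capacity is $0$, and every upper capacity $c(e)$ is positive.

If there is a directed path from $u \in V^{\pm}$ to a different node $v \in V^{\pm}$,
then a positive multiple of $\chi_u - \chi_v$ lies in $\alpha N_k$.
A vector in $\alpha N_k$ is nonnegative and cannot have exactly one nonzero entry. Hence:
\begin{itemize}
\item[($*$)] Every such path goes from $i^+$ to $j^-$ for some $i \neq j$.
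\end{itemize}
For an edge $e$, let $I_e$ be the set of $i$ such that the tail of $e$ is reachable from $i^+$,
and let $O_e$ be the set of $j$ such that $j^-$ is reachable from the head of $e$.
By ($*$), these two sets are disjoint.
We say that $e$ {\em serves} the pair $\{i,j\}$ if one member lies in $I_e$ and the other in $O_e$.
Then each edge serves at most $\lfloor k^2/4 \rfloor$ pairs.

A flow of value $\lambda$ from $V^+$ to $V^-$ realizes a vector $z$ with $z(V) = \lambda$, and so $\lambda \leq 2\alpha$.
By the max-flow min-cut theorem, some edge set $C$ with $c(C) \leq 2 \alpha$ meets all paths from $V^+$ to $V^-$.
For $i \neq j$, decompose a flow realizing $\chi_i + \chi_j$ into cycles and paths with ends in $V^{\pm}$.
By ($*$), each path contributes a nonnegative vector.
Hence each path goes from $i^+$ to $j^-$ or from $j^+$ to $i^-$, and their total value is $2$.
Each of them uses an edge of $C$, and this edge serves $\{i,j\}$.
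So the edges of $C$ serving $\{i,j\}$ have total capacity at least $2$.
Summing over all pairs, we obtain
\[
2 \binom{k}{2} \leq \left\lfloor \frac{k^2}{4} \right\rfloor c(C) \leq 2 \alpha \left\lfloor \frac{k^2}{4} \right\rfloor,
\]
that is, $\alpha \geq \beta$.

Conversely, for each $I \subseteq V$ with $|I| = \lfloor k/2 \rfloor$,
create two nodes $u_I,v_I$ and an edge $u_Iv_I$ of capacity $2\beta/\binom{k}{\lfloor k/2 \rfloor}$.
Add edges $i^+u_I$ $(i \in I)$ and $v_I j^-$ $(j \notin I)$ of infinite capacity, and let all lower capacities be $0$.
Every flow is a sum of paths as in ($*$) with total value at most $2\beta$.
So the realized set is contained in $\beta N_k$.
Each pair $\{i,j\}$ is split by a fraction $1/\beta$ of the sets $I$,
and the corresponding edges $u_Iv_I$ have total capacity $2$.
Hence $\chi_i + \chi_j$ is realized.
The realized set is convex and contains $0$, and so it contains $N_k$. \qed

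\section{Upper bound and applications}\label{sec:upper}

In this section, we construct an approximate extension for every nonnegative bisubmodular function,
and then prove Theorems~\ref{thm:arity} and~\ref{thm:even}.

\subsection{Approximate extension}
As in~\cite{DDSSS}, we cover a set by cheapest sets containing its single elements.
There the cost of such a set is further bounded by a sum of edge-capacities.
We keep it as one submodular function, which saves a factor of order $n$.
We also have to control the values on $X^*$.

Let $h \geq 0$ be a bisubmodular function on $V$ with $|V| = n$. For $u \in X \subseteq V^{\pm}$, let
\[
f_u(X) := \min \{ h(T) \mid T \in 3^V,\ u \in T \subseteq X\}, \qquad m_u := f_u(V^{\pm}).
\]
Define $\tau_u(X) := f_u(X) - m_u$ if $u \in X$, and $\tau_u(X) := 0$ otherwise.
Then $\tau_u \geq 0$ and $\tau_u(V^{\pm}) = 0$.
\begin{Lem}\label{lem:tau}
\begin{itemize}
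\item[{\rm (1)}] $\tau_u$ is a submodular function on $V^{\pm}$.
\item[{\rm (2)}] For $X \in 3^V$, it holds that $\tau_u(X^*) \leq h(X)$.
\item[{\rm (3)}] For $X \in 3^V$, it holds that $h(X) \leq \sum_{u \in X} f_u(X) \leq |X|\, h(X)$.
\end{itemize}
\end{Lem}
\begin{proof}
(1). Let $X,Y \subseteq V^{\pm}$.
Suppose that $u \in X \cap Y$, and let $T$ and $T'$ attain $f_u(X)$ and $f_u(Y)$.
Then $u \in T \cap T' \subseteq X \cap Y$ and $u \in T \sqcup T' \subseteq X \cup Y$,
and the inequality follows from the bisubmodularity of $h$.
If $u \in X \setminus Y$, then the inequality reads $\tau_u(X) \geq \tau_u(X \cup Y)$, which holds since $f_u$ is nonincreasing.
The case $u \in Y \setminus X$ is the same. If $u \notin X \cup Y$, then all terms vanish.

(2). We may assume that $u \in X^*$, that is, $\bar u \notin X$.
Let $T \ni u$ be a transversal with $h(T) = m_u$. Then $u \in T \sqcup X \subseteq X^*$, and
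\[
f_u(X^*) \leq h(T \sqcup X) \leq h(T) + h(X) - h(T \cap X) \leq m_u + h(X).
\]

(3). On subsets of $X$, the function $h$ is nonnegative and submodular, and hence subadditive.
The minimizers defining $f_u(X)$ $(u \in X)$ have union $X$, which gives the first inequality.
The second holds since $X$ is a candidate in each minimum.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}.}
Define
\[
\rho(X) := \sum_{u \in V^{\pm}} \bigl( \tau_u(X) + \tau_u(X^*) \bigr) + \sum_{u \in \underline{X}} m_u \qquad (X \subseteq V^{\pm}).
\]
The last sum is the cut function of the directed edges $u \bar u$ with capacities $m_u \geq 0$,
and it is unchanged when $X$ is replaced by $X^*$.
By Lemma~\ref{lem:tau} (1), the function $\rho$ is symmetric and submodular, with $\rho(\emptyset) = 0$.
By Lemma~\ref{lem:sym}, it is a normal submodular extension of its restriction $g$ to $3^V$. For $X \in 3^V$, we have
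\[
g(X) = \sum_{u \in X} f_u(X) + \sum_{u \in X^*} \tau_u(X^*).
\]
Since $|X| + |X^*| = 2n$, Lemma~\ref{lem:tau} (2) and (3) give $h(X) \leq g(X) \leq 2n\, h(X)$.

Clearly $\rho$ is integer-valued if $h$ is.
The value $f_u(X)$ is the minimum of $h(T \cup \{u\}) + (h(\{u\}) + 1)|T \setminus X|$
over all transversals $T$ avoiding $u$ and $\bar u$.
Up to an additive constant, this is a bisubmodular function of $T$,
and so it can be minimized in strongly polynomial time~\cite{MF}.
One value of $\rho$ needs $O(n)$ such minimizations. \qed

\subsection{Gadgets of small arity}
Formally, a function $g$ on $3^V$ is {\em $d$-composite} if
\begin{equation}\label{eqn:composite}
g(X) = \min_{Y \in 3^W} \sum_{t=1}^r f_t(X \cup Y) \qquad (X \in 3^V),
\end{equation}
where $W$ is a set disjoint from $V$,
and each $f_t$ is a bisubmodular function on $V \cup W$ that is reducible or depends on at most $d$ elements.
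The terms $f_t$ may take negative values, and there is no bound on $r$ or $|W|$.
A reducible function on a subset of $V \cup W$ remains reducible when regarded as a function on $V \cup W$.

\begin{Lem}\label{lem:composite}
For a $d$-composite function $g \geq 0$ with $d \geq 1$, there is a reducible function $g'$ with $g \leq g' \leq 2d\, g$.
\end{Lem}
\begin{proof}
Since $g \geq 0$, we have $\sum_t f_t \geq 0$, and so $0 \in {\cal D}(\sum_t f_t)$.
By Theorem~\ref{thm:known} (1), there are $z_t \in {\cal D}(f_t)$ with $\sum_t z_t = 0$.
Replace $f_t(X)$ by $f_t(X) - \langle \chi_X, z_t \rangle$.
This makes each $f_t$ nonnegative and does not change the sum.
It keeps reducibility, since $X \mapsto \langle \chi_X,z_t \rangle$ is symmetric and modular on all subsets of $(V \cup W)^{\pm}$.
It introduces no dependence on further elements, since $z_t$ vanishes at every element on which $f_t$ does not depend.

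Now there are reducible functions $f'_t$ with $f_t \leq f'_t \leq 2d f_t$.
Indeed, take $f'_t := f_t$ if $f_t$ is reducible, and apply Theorem~\ref{thm:upper} otherwise.
Define $g'$ by (\ref{eqn:composite}) with $f'_t$ in place of $f_t$. Then $g \leq g' \leq 2d\, g$ and $g'(\emptyset) = 0$.
Let $\rho$ be the sum of symmetric submodular extensions of the $f'_t$, and let
\[
\rho'(X) := \min_{Y \subseteq W^{\pm}} \rho(X \cup Y) \qquad (X \subseteq V^{\pm}).
\]
Partial minimization preserves submodularity and symmetry.
For $X \in 3^V$, we have $\rho(X \cup \underline{Y}) \leq \rho(X \cup Y)$ by Lemma~\ref{lem:sym}.
So the minimum is attained at a transversal, and $\rho'(X) = g'(X)$. Thus $g'$ is reducible.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:arity}.}
If $h_k \leq g \leq \alpha h_k$, then Lemma~\ref{lem:composite} gives
a reducible function $g'$ with $h_k \leq g' \leq 2d\alpha h_k$.
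By Theorem~\ref{thm:main}, we have $2d\alpha \geq k/2$.

For the converse, partition $\{1,\ldots,k\}$ into $r = \lceil k/\lfloor d/2 \rfloor \rceil$ nonempty groups of size at most $\lfloor d/2 \rfloor$.
Let $V_t$ consist of the elements $a_i,b_i$ with $i$ in the $t$-th group.
The members of ${\cal F}_k$ contained in $V_t$ form a delta-matroid by Lemma~\ref{lem:delta}.
Let $f_t$ be its function, which depends on at most $d$ elements.
Let $f_0$ be the function of $N_k$, which is reducible by Lemma~\ref{lem:node}.
Each of these functions is at most $h_k$, and so $g := f_0 + f_1 + \cdots + f_r \leq (1+r)h_k$.
A set $F$ with (f1) is the disjoint union of $F \cap A$ and the feasible sets $F \cap B \cap V_t$.
A set $F$ with (f2) is the disjoint union of the feasible sets $F \cap V_t$.
In both cases $\langle \chi_X,\chi_F \rangle \leq g(X)$ for all $X \in 3^V$. Thus $h_k \leq g$. \qed

\subsection{Even delta-matroids}
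Discarding the odd members of a delta-matroid can destroy the exchange property.
We avoid this by first dilating $P_k$ and adding a unit cube.
On $V = A \cup B$, let
\[
h'(X) := (k-1) h_k(X) + |X \cap V^+| \qquad (X \in 3^V).
\]
If $X,Y \in 3^V$ have opposite signs at exactly $c$ elements, then
\begin{equation}\label{eqn:strict}
h'(X) + h'(Y) \geq h'(X \cap Y) + h'(X \sqcup Y) + c.
\end{equation}
In particular $h'$ is bisubmodular, and ${\cal D}(h') = (k-1)P_k + [0,1]^V \subseteq [0,k]^V$.
Let $J := {\cal D}(h') \cap \ZZ^V$.

\begin{Lem}\label{lem:step}
For distinct $p,q \in J$, some step from $p$ toward $q$ belongs to $J$.
\end{Lem}
\begin{proof}
Call $X \in 3^V$ {\em tight} if $\langle \chi_X,p \rangle = h'(X)$. For tight $X$ and $Y$, we have
\[
h'(X) + h'(Y) = \langle \chi_{X \cap Y} + \chi_{X \sqcup Y}, p \rangle \leq h'(X \cap Y) + h'(X \sqcup Y).
\]
By (\ref{eqn:strict}), equality holds and $c = 0$. Hence $X \cup Y$ is a tight transversal.

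Let $T$ be the transversal such that $\chi_T$ is the sign vector of $q - p$.
Suppose that $p + \chi_u \notin J$ for every $u \in T$.
By integrality, every $u \in T$ lies in a tight transversal.
The union $X$ of these is a tight transversal containing $T$.
Then $\langle \chi_X,q \rangle = h'(X) + \|q-p\|_1 > h'(X)$, which contradicts $q \in J$.
\end{proof}

Let $E$ be the disjoint union of $k$-element sets $E_v$ $(v \in V)$, so that $|E| = 2k^2$.
Define an axial map $\eta: \RR^E \to \RR^V$ by $\eta(x)(v) := x(E_v)$, and let
\[
{\cal G} := \{ F \subseteq E \mid \mbox{$|F|$ is even and $\eta(\chi_F) \in J$} \}.
\]
\begin{Lem}\label{lem:even}
${\cal G}$ is an even delta-matroid containing $\emptyset$.
\end{Lem}
\begin{proof}
Since $h' \geq 0$, we have $\emptyset \in {\cal G}$.
Let $F,F' \in {\cal G}$ and $e \in F \triangle F'$, and put $G := F \triangle \{e\}$.
Let $p$, $q$, and $p'$ be the images of $\chi_F$, $\chi_{F'}$, and $\chi_G$ under $\eta$.
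By parity, $p' \neq q$.
We claim that some step $p''$ from $p'$ toward $q$ belongs to $J$.
If $p'$ is not a step from $p$ toward $q$, then we can take $p'' = p$.
Otherwise, use Theorem~\ref{thm:known} (3) if $p' \notin J$, and Lemma~\ref{lem:step} if $p' \in J$.

If $p'' = p' + \chi_v$, then $|G \cap E_v| < |F' \cap E_v|$, and we choose $e' \in (F' \setminus G) \cap E_v$.
If $p'' = p' - \chi_v$, then we choose $e' \in (G \setminus F') \cap E_v$ in the same way.
In both cases $e' \in (F \triangle F') \setminus \{e\}$ and $F \triangle \{e,e'\} \in {\cal G}$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:even}.}
Let $P$ be the polytope of ${\cal G}$, and let $Q$ be an axial image with $P \subseteq Q \subseteq \alpha P$.
A composition of axial maps is axial.
So Proposition~\ref{prop:ineq} applies to $\eta(Q)$, which is contained in $\alpha {\cal D}(h')$.
By (\ref{eqn:values}), we have
\[
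h'(A^+) = 3k-2, \qquad h'(A^-) = 0, \qquad h'(Z_i) = 1.
\]
Hence the left-hand side of (\ref{eqn:ineq}) is at most $\alpha(5k-2)$.
On the other hand, $k(\chi_{a_i} + \chi_{b_i})$ lies in $J$ and has an even coordinate sum.
So $E_{a_i} \cup E_{b_i} \in {\cal G}$, and this point belongs to $\eta(Q)$.
By (\ref{eqn:one}), the right-hand side of (\ref{eqn:ineq}) is at least $k^2$.
Therefore $\alpha \geq k^2/(5k-2) > k/5$. \qed

\end{document}
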